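# Near-Optimal Dimension Bounds for Containing-Passage Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic test for a dual encoder is to rank the passages that contain a query verbatim above those that do not. We ask how many dimensions this takes in the worst case, for arbitrary real-valued encoders. Let passages have at most $L$ tokens from a vocabulary of size $v\ge 2$, and let queries have any length from $\ell$ to $L$, where $\ell\le L/2$. We show that the optimal dimension is $\min\{L,(L/\ell)\log(L/\ell)\}$, up to a factor $O(\log^*(vL))$. Long queries are therefore easier than short ones. The iterated logarithm cannot be dropped: for a fixed vocabulary and $\ell=\lfloor L/2\rfloor$, the optimal dimension is $\Theta(\log^* L)$. Dimension $2(L-\ell+1)$ always suffices, and is exactly optimal for extremely large vocabularies. These encoders rely on high numerical precision, so we also construct a sparse representation with normalized margin $\Omega(L^{-1/2}\log^{-2}L)$. This is optimal up to the logarithmic factor when queries of every length are allowed.

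## 1 Introduction

Finding the passage that contains a given phrase is one of the simplest retrieval problems, and suffix arrays solve it exactly. Dual encoders, which score a passage by an inner product between two fixed-length vectors, find it hard. Luan et al. (2020) open their study of dual encoder capacity with this task, showing that a fine-tuned BERT encoder falls further behind BM25 as passages grow longer.

Their theory, however, concerns bag-of-words scores, which ignore word order. It leaves open what containment itself demands of an encoder. One can treat every substring as a term, but a passage of $L$ tokens can have on the order of $L^2$ substrings, and general-purpose constructions then use on the order of $L^2$ dimensions. Here we determine the true requirement up to an iterated logarithm.

We begin with encoders that must rank correctly on every input. A dual encoder can simulate a search tree at the cost of one dimension per comparison, so $2L$ dimensions suffice for all phrases at once. If queries have at least $\ell$ tokens, the passage needs to index only a sparse set of positions that the query can recognize unaided. This brings the dimension down to about $(L/\ell)\log(L/\ell)$ for $\log L\le\ell\le L/2$, and we prove a lower bound that matches up to a factor $O(\log^*(vL))$. For a fixed vocabulary and queries at least half as long as the passage limit, the optimal dimension is $\Theta(\log^* L)$. It is unbounded, but only barely.

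Next, we turn to the multi-vector model of Luan et al. For very large vocabularies we find the exact trade-off between the number of vectors and their dimension. Finally, since our low-dimensional encoders need high precision, we study the normalized margin, which controls the error of random projections. We give a sparse encoding of containment with $O(L\log^3L)$ active features per passage, whose margin is nearly optimal when short queries are allowed.

## 2 Analyzing containment capacity

Let the vocabulary be $\mathcal V=\{0,\dots,v-1\}$, with $v\ge2$. A **passage** is a string $d$ of at most $L$ tokens, and a **query** is a string $q$ with $\ell\le|q|\le L$. We write $q\sqsubseteq d$ if $q$ is a contiguous substring of $d$, and $x\preceq y$ if $x$ is a prefix of $y$. Logarithms are in base two, and $\log^*x$ is the number of times $\log$ must be applied to $x$ to reach a value at most $1$. All implied constants are absolute. Throughout,

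$$R=L/\ell,\qquad h=\log^*(vL).$$

**Definition 2.1.** An $m$-vector encoder of dimension $k$ consists of arbitrary maps $f,g_1,\dots,g_m$ into $\mathbb R^k$, with score $\psi(q,d)=\max_j\langle f(q),g_j(d)\rangle$. It is **exact** if $\psi(q,d_1)>\psi(q,d_2)$ whenever $q\sqsubseteq d_1$ and $q\not\sqsubseteq d_2$. We write $k_m=k_m(v,L,\ell)$ for the least dimension of an exact encoder.

The case $m=1$ is the dual encoder. An encoder is exact if and only if each query has a threshold $\theta(q)$ that strictly separates the scores of containing passages from the rest. There are finitely many inputs, so we may assume that no inner product $\langle f(q),g_j(d)\rangle$ equals $\theta(q)$.

**Theorem 1.** *For all $v\ge2$ and $1\le\ell\le L/2$,*

$$k_1=\Omega\big(\min\{L,\;R\log R+h\}\big)\qquad\text{and}\qquad k_1=O\big(\min\{L,\;hR\log R\}\big).$$

*In particular, $k_1=\Theta(L)$ if $\ell\le\log L$, and $k_1=\Theta(\min\{L,h\})$ if $\ell=\lfloor L/2\rfloor$.*

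The proof, in §A.7, combines the six lemmas below. The result also has a consequence for a standard communication problem. The **sign-rank** of a $\pm1$ matrix is the least rank of a real matrix with the same signs.

**Corollary 1.** *The matrix recording whether a binary pattern of length exactly $\lfloor L/2\rfloor$ occurs in a binary text of length exactly $L$ has sign-rank $\Theta(\log^*L)$.*

Unbounded-error communication complexity equals the logarithm of sign-rank up to an additive constant (Paturi and Simon, 1986). When one player holds this pattern and the other holds the text, it is therefore $\log\log^*L\pm O(1)$.

### 2.1 Comparison trees

A **comparison tree** is a binary tree whose leaves are labeled yes or no. Each internal node has its own functions $a(q)$ and $b(d)$, with values in a totally ordered set, and branches on whether $a(q)\le b(d)$. The shape of the tree does not depend on either input. Its **size** is the number of internal nodes.

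**Lemma 1.** *For a comparison tree of size $k$ on finite input sets, there are maps $f,g$ into $\mathbb R^k$ and a constant $\theta$ such that $\langle f(q),g(d)\rangle-\theta$ is positive when the tree answers yes and negative otherwise.*

The proof (§A.1) adapts an argument used for other kinds of tests by Hatami et al. (2022) and Göös et al. (2025).

#### 2.1.1 Application to queries of any length

**Lemma 2.** *Whether a string $x$ is a prefix of some member of a set of at most $n$ strings can be decided by a comparison tree of size $2n$.*

The proof is in §A.2. A query occurs in $d$ exactly when it is a prefix of one of the first $L-\ell+1$ suffixes of $d$. Hence, for every vocabulary,

$$k_1\le 2(L-\ell+1).\tag{1}$$

#### 2.1.2 Application to long queries

To improve on (1), the passage must avoid indexing every position. It keeps a sparse set of anchors instead, and the query picks one of its own positions that will land on an anchor.

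**Lemma 3.** *There is a constant $C_1$ such that the following holds whenever $\ell\ge C_1h$. One can assign to each query a position $\alpha(q)$ and a tag $\gamma(q)$, and to each passage a set $A(d)$ of position–tag pairs, so that:*

1. *$A(d)$ has $O(hR)$ elements, and each tag appears in $O(R)$ of them;*
2. *if $q\sqsubseteq d$, then some occurrence of $q$ places position $\alpha(q)$ at a position $i$ of $d$ with $(i,\gamma(q))\in A(d)$.*

The proof (§A.3) uses locally consistent parsing, which is the source of the iterated logarithm. Reading leftward and rightward from an anchor turns containment into two simultaneous prefix conditions. These cost only a logarithmic factor more than one.

**Lemma 4.** *Let one input be a pair of strings $(x,y)$, and the other a list of at most $r$ pairs $(X_p,Y_p)$. Suppose that $x$ and all $X_p$ are nonempty, and that at most $s$ of the $X_p$ begin with any given token. Whether some $p$ satisfies both $x\preceq X_p$ and $y\preceq Y_p$ can be decided by a comparison tree of size $O(r\log 2s)$.*

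The proof is in §A.4.

### 2.2 Lower bounds for arbitrary encoders

A set of queries is **shattered** if, for each of its subsets, some passage contains exactly that subset. It is easy to shatter about $R$ queries by writing them side by side. Letting them overlap gains a logarithm.

**Lemma 5.** *For $v\ge2$ and $\ell\le L/2$, there is a shattered set of $\Omega(\min\{L,R\log R\})$ queries.*

The proof (§A.5) transfers to strings a known shattering property of rectangles (Pach and Tardos, 2013; Kupavskii et al., 2016).

When $R$ is bounded, Lemma 5 gives only a constant. The remaining obstacle is that the query does not know where it sits in the passage. For a real sequence $s$, let $\operatorname{alt}(s)$ be the length of its longest subsequence of nonzero terms with alternating signs.

**Lemma 6.** *There is a constant $C_0$ with the following property. Let $a,n\ge1$, $1\le K\le2n$, and $\log^*N\ge C_0(a+n)$. For every map $F:[N]^a\to\mathbb R^K$ there are $z_1<\dots<z_{2a+2n-1}$ in $[N]$ such that the windows*

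$$p_t=(z_t,z_{t+2},\dots,z_{t+2a-2}),\qquad 1\le t\le 2n+1,$$

*satisfy $\operatorname{alt}\big((\langle F(p_t),G\rangle)_t\big)\le K$ for every $G\in\mathbb R^K$.*

The proof is in §A.6. To see its relevance, consider the passage $z_2z_4z_6\cdots$. It contains every even window and no odd one. Its scores must therefore cross the threshold $2n$ times, which takes $2n$ dimensions.

**On the remaining gap.** The two bounds in Theorem 1 always agree within a factor $O(h)$. They agree within a constant factor when $\ell\le\log L$, when $R$ is bounded, and when $h\ge L$. We do not determine the dependence on $h$ in the intermediate range.

## 3 Multi-Vector Encodings

With $m$ vectors, a passage can divide its suffixes into $m$ groups. For large enough vocabularies, nothing does better.

**Theorem 2.** *For all $v\ge2$, $m\ge1$ and $1\le\ell\le L$,*

$$k_m\le 2\left\lceil\frac{L-\ell+1}{m}\right\rceil,$$

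*with equality whenever $\log^*v\ge C_0(L+1)$.* (The proof is in §A.8.)

The vocabulary needed for equality is a tower of height proportional to $L$. The lower bound should thus be read as saying that no better guarantee holds uniformly over vocabularies. In this regime, multiple vectors do not reduce the total number of coordinates $mk_m$. For moderate vocabularies and long queries, they can.

**Corollary 2.** *If $\log L\le\ell\le L/2$, then $\min_m mk_m$ is $\Omega(R)$ and $O(hR)$, whereas $k_1=\Omega(R\log R)$.*

The proof is in §A.9. Up to factors of $h$, the best saving from multiple vectors in this range is a factor of $\log R$.

## 4 Sparse Encodings and Normalized Margin

Few dimensions do not mean few bits. Each passage of length $L$ is also a query that no other passage contains, so an exact encoder gives these passages distinct encodings. This takes $L\log v$ bits. The coordinates produced by Lemma 1 also span an enormous range.

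For a robust measure, Luan et al. use the **normalized margin**

$$\mu(q,d_1,d_2)=\frac{\langle f(q),g(d_1)-g(d_2)\rangle}{\|f(q)\|\,\|g(d_1)-g(d_2)\|}.$$

Their Corollary 1 states that if $\mu\ge\epsilon>0$, then a Gaussian or Rademacher projection to $k>12\epsilon^{-2}\ln(4/\beta)$ dimensions misorders the pair with probability at most $\beta$. The bag of all substrings guarantees only $\mu=\Omega(1/L)$. The exponent can be halved.

**Theorem 3.** *Let $v,L\ge2$.*

1. *There is an exact dual encoder for queries of all lengths $1,\dots,L$ in which $f(q)$ is a Boolean vector with $O(\log L)$ ones, and $g(d)$ has $O(L\log^3L)$ nonzero entries, all in $\{-1,1,2\}$. Whenever $q\sqsubseteq d_1$ and $q\not\sqsubseteq d_2$, its normalized margin is $\Omega(L^{-1/2}\log^{-2}L)$.*
2. *If $\ell\le\min\{\log L,L/2\}$, then every exact dual encoder, of any dimension, has such a triple with normalized margin $O(L^{-1/2})$.*

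The proof is in §A.10. The passage stores its own $n$-gram prediction model for each power of two $n$, together with the exceptions to that model. Longer contexts make proportionally fewer errors, which keeps the exception lists short.

Consequently, a random projection to $O(L\log^4L\,\ln(4/\beta))$ dimensions has pairwise error probability at most $\beta$, whatever the query length or vocabulary size.

## 5 Implications for the ICT Task

The containing-passage inverse cloze task (ICT) of Luan et al. uses queries of 5 to 25 tokens. Table 1 sets their retrieval results beside the dimensions that Theorem 2 shows to be sufficient for $\ell=5$.

| Passage length $L$ | 50 | 100 | 200 | 400 |
|---|---|---|---|---|
| Sufficient dimension, $m=1$ | 92 | 192 | 392 | 792 |
| MRR@10 of DE-BERT-768 | 90.2 | 85.6 | 72.9 | 63.0 |
| Sufficient dimension, $m=8$ | 12 | 24 | 50 | 100 |
| MRR@10 of ME-BERT-64 | 92.9 | 91.7 | 84.6 | 72.8 |

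*Table 1: Sufficient dimensions for exact containment, and results reported by Luan et al. (2020). We ran no new experiments.*

For $L\le200$, both models have enough coordinates to rank by containment without error, yet their accuracy is already falling. The number of real coordinates alone cannot explain this. Our results do not say how the shortfall divides among precision, architecture and training.

## 6 Related work

Weller et al. (2025) connect retrieval dimension with sign-rank, and Bangachev et al. (2026) study the dimension needed for near-optimal margins. Jayaram (2026) and Agarwal et al. (2026) separate single-vector from multi-vector models using pattern matrices. The best earlier dimension bound we know that applies to containment is generic: a matrix with at most $\Delta$ positive entries per column has sign-rank at most $2\Delta+1$ (see Alon et al., 2016). This gives $O(L^2)$ in the setting of Theorem 1 and $O(L)$ in that of Corollary 1.

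Bar-Yossef et al. (2004) show that a text cannot be compressed into a short sketch that supports pattern matching. Their bounds count bits rather than coordinates. Golovnev et al. (2019) study the communication and circuit complexity of string matching, and note an $O(\log L)$-bit randomized protocol for our division of the input. They also show that patterns shatter only $O(\log L)$ texts. Lemma 5 concerns the opposite direction.

The ingredients of Lemmas 3 and 4 are standard in text indexing. They are deterministic coin tossing (Cole and Vishkin, 1986), locally consistent parsing (Mehlhorn et al., 1997; Birenzwige et al., 2020), anchors for periodic regions (Charalampopoulos et al., 2021), and range trees (Bentley, 1979). The difference here is that cost is the total size of a fixed decision tree. Lemma 6 combines the Ramsey approach to symmetry breaking (see Linial, 1992) with the discrete Rolle argument of total positivity (Karlin, 1968). Eliáš and Matoušek (2013) use a related combination for planar point sequences. Our contribution is to show that these tools give nearly matching bounds on encoding dimension.

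## 7 Conclusion

A passage can have quadratically many substrings, but a real-valued dual encoder can recognize all of them in linear dimension. Long queries need far less, down to $\Theta(\log^*L)$ dimensions for half-length queries over a fixed vocabulary. Near-linear dimension also suffices for random projections with a fixed pairwise error rate. The exact role of $\log^*$ at intermediate query lengths remains open, as does the optimal normalized margin when only long queries are allowed.

## A Proofs

### A.1 Lemma 1

*Proof.* We use induction on the tree. For a leaf, take $k=0$, with $\theta=-1$ for yes and $\theta=1$ for no.

Otherwise, replace the values of $a$ and $b$ at the root by their ranks in the common order, so that they are integers. Let $\Phi_1=\langle f_1,g_1\rangle-\theta_1$ represent the subtree for $a\le b$, in dimension $k'$. Let $\Phi_0$ represent the other subtree, in dimension $k''$. Put

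$$\Phi=\Phi_0+\Lambda^{2b(d)-2a(q)+1}\,\Phi_1 .$$

The multiplier is at least $\Lambda$ if $a\le b$, and at most $1/\Lambda$ otherwise. Both $\Phi_0$ and $\Phi_1$ take finitely many values, none of them zero. So for large $\Lambda$, the sign of $\Phi$ is that of the selected subtree.

The second term is the inner product of $\Lambda^{1-2a(q)}(f_1(q),-\theta_1)$ with $\Lambda^{2b(d)}(g_1(d),1)$. Thus $\Phi$ has the required form in dimension $k'+k''+1=k$. ∎

### A.2 Lemma 2

*Proof.* Order strings lexicographically, with each string preceding its extensions, and let $\infty$ be a new largest token. For ordinary strings, $x\preceq s$ if and only if $x\le s<x\infty$.

Sort the set as $s_1\le\dots\le s_n$, padding it with copies of the string $\infty$. Test $x\le s_i$ for $i=1,2,\dots$ in turn. At the first success, answer yes if $s_i<x\infty$ and no otherwise. If there is no success, answer no. This is correct because the set meets the interval $[x,x\infty)$ exactly when its least element that is at least $x$ lies in that interval. The tree has $2n$ internal nodes. ∎

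### A.3 Lemma 3

We use two classical facts.

- (Cole and Vishkin, 1986; Goldberg et al., 1988.) For every $N\ge2$ there is an integer $1\le T=O(\log^*N)$ and a rule that selects a maximal independent set in any disjoint union of directed paths properly colored with $N$ colors. The decision at a vertex depends only on the colored subpath within $T$ steps of it.
- (Fine and Wilf, 1965.) A string with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$.

*Proof.* Let $b=\lfloor\ell/4\rfloor$. The **label** of a position in a string is the substring of length $b$ starting there, if there is one. A position is **active** if it has a label with no period at most $b/4$. If positions at distance $p\le b/4$ have the same label, that label has period $p$. Hence distinct active positions with equal labels are more than $b/4$ apart.

Take $T$ from the first fact with $N=v^b$. Since $v^b\le2^{vL}$, we have $T=O(h)$. Choose $C_1$ so that $b\ge8T$, and let $\tau=2^J$ be the largest power of two not exceeding $b/(8T)$.

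**Markers.** In any string, let $S_0$ be the set of active positions. Suppose that $j<J$ and that the elements of $S_j$ are at least $2^j$ apart. Join two of them when their distance is less than $2^{j+1}$. Each has at most one neighbor on either side, so the graph is a union of paths directed from left to right. The labels color it properly, because $2^{j+1}\le\tau\le b/4$. Let $S_{j+1}$ be the maximal independent set selected by the rule. Its elements are at least $2^{j+1}$ apart, and every element of $S_j$ is within $2^{j+1}$ of one of them.

Call the elements of $S_J$ **markers**. They are at least $\tau$ apart. Summing over $j<J$ gives two further properties:

- every active position is within $2\tau\le b/4$ of a marker;
- whether a position is a marker is determined, in a translation-invariant way, by the labels within distance $2T\tau\le b/4$.

**Runs.** A **run** is a fragment of length at least $b$ whose smallest period $p$ is at most $b/4$, and which cannot be extended in either direction with period $p$. Every label with smallest period $p\le b/4$ extends to a run with the same smallest period.

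Suppose two runs, with smallest periods $p$ and $p'$, share at least $b/2$ tokens. By the second fact, their overlap has period $\gcd(p,p')$. The overlap contains a full period of each run, so both runs have this period. Hence $p=p'$, and the runs coincide by maximality. Distinct runs therefore start more than $b/2$ apart, and a passage has $O(R)$ runs.

The **root** of a run is its lexicographically least substring of length $p$. Since $p$ is the smallest period, the $p$ rotations of the root are distinct. Consecutive occurrences of the root in the run are thus exactly $p$ apart.

**The passage.** Put every marker of $d$ in $A(d)$, tagged with its label. For each run, add four positions with a special tag $*$: its first position, its last position, and the starts of the first two occurrences of its root. There are at most $L/\tau+1=O(hR)$ markers, each label tags $O(R)$ of them, and $O(R)$ positions are tagged $*$. This proves the first claim.

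**The query.** Since $|q|\ge4b$, all positions $1,\dots,3b$ of $q$ have labels.

Suppose position $b$ is active. Let $\alpha(q)$ be a marker of $q$ within $b/4$ of it, and let $\gamma(q)$ be the label of that marker. The status of $\alpha(q)$ as a marker depends only on labels at positions in $[b/2,3b/2]$. Every occurrence of $q$ preserves these labels, so it places $\alpha(q)$ on a marker of $d$ with the same label.

Otherwise, set $\gamma(q)=*$ and extend the label at $b$ to a run $\rho$ of $q$, with smallest period $p$. Any occurrence of $q$ maps $\rho$ into a run $\rho'$ of $d$ with the same period and root. There are three cases.

1. If $\rho$ does not start at the beginning of $q$, let $\alpha(q)$ be its first position. The preceding token breaks the period in $d$ as well, so $\alpha(q)$ lands on the first position of $\rho'$.
2. If $\rho$ starts at the beginning of $q$ but stops before the end, let $\alpha(q)$ be its last position and argue symmetrically.
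3. If $\rho$ is all of $q$, let $\alpha(q)\le p$ be the start of the first occurrence of the root. Shift the occurrence of $q$ leftward by multiples of $p$ until it starts within the first $p$ positions of $\rho'$. It remains an occurrence. Now $\alpha(q)$ lands on an occurrence of the root starting within the first $2p$ positions of $\rho'$, which is one of the first two.

In every case $\alpha(q)$ and $\gamma(q)$ depend on $q$ alone. This proves the second claim. ∎

### A.4 Lemma 4

*Proof.* Pad the list to a fixed length $2^H-1\le2r$, using pairs whose $X_p$ are distinct new tokens, and sort it by $X_p$.

Run a balanced binary search. At a search node with index interval $I$ and middle index $c$, two comparisons distinguish three cases. If $X_c<x$, continue to the right. If $X_c\ge x\infty$, continue to the left. Otherwise $x\preceq X_c$, and the search stops. Throughout, $I$ contains every $p$ with $x\preceq X_p$. If $I$ becomes empty, answer no.

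Suppose the search stops at $c$. Let $P$ consist of those $p\in I$ for which $X_p$ and $X_c$ have the same first token. Then $P$ contains every $p$ with $x\preceq X_p$, and $|P|\le D:=\min\{|I|,s\}$. Let $\omega_p$ be the length of the longest common prefix of $X_p$ and $X_c$. Since $x\preceq X_c$,

$$x\preceq X_p\iff |x|\le\omega_p .$$

Let $Z$ be the set of longest common prefixes of nonempty subsets of $\{Y_p:p\in P\}$. Each member of $Z$ is one of these strings or a branching node of their trie, so $|Z|\le2D$. Run the scan of Lemma 2 on $y$ and $Z$, padded to $2D$ strings. It answers no exactly when $y$ is a prefix of no $Y_p$ with $p\in P$.

Otherwise, let $y^*\in Z$ be the longest common prefix of those $Y_p$, $p\in P$, that extend $y$. Every member of $Z$ that extends $y$ also extends $y^*$, so the scan stops at $y^*$. Moreover, for $p\in P$, we have $y\preceq Y_p$ if and only if $y^*\preceq Y_p$. One more comparison finishes the task:

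$$|x|\le\max\{\omega_p: p\in P,\ y^*\preceq Y_p\}.$$

Its right side depends only on the list and the current tree node, as required.

Each search node accounts for at most $2+6D$ comparisons. There are $2^{H-j}$ search nodes with $|I|=2^j-1$, so the total size is at most

$$\sum_{j=1}^H2^{H-j}\big(2+6\min\{2^j,s\}\big)=O(r\log 2s).\qquad∎$$

### A.5 Lemma 5

*Proof.* Let $t\ge1$ be the largest integer with $2^t(\ell+4t+2)\le L$. If there is none, then $R<14$ and a single query suffices. For nonempty binary strings $u,w$, define

$$[u\,|\,w]=u_{|u|}\,0\cdots u_2\,0\,u_1\,0\;1^{\ell+1}\;0\,w_1\,0\,w_2\cdots0\,w_{|w|}.$$

Our queries are the strings $[u1\,|\,w1]$, where $u,w$ are possibly empty binary strings with $|u|+|w|=t-1$. There are $t2^{t-1}$ of them.

Assign an arbitrary bit $\sigma(u,w)$ to each. For every $U\in\{0,1\}^t$, define $W\in\{0,1\}^t$ recursively by

$$W_{j+1}=U_{t-j}\oplus\sigma(U_{1..t-j-1},\,W_{1..j}),\qquad 0\le j<t.$$

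Let $d$ be the concatenation of the $2^t$ strings $[U\,|\,W]\,0$. Its length is $2^t(\ell+4t+2)\le L$. Consecutive ones appear in $d$ only within the central blocks $1^{\ell+1}$. So $[u1\,|\,w1]\sqsubseteq d$ exactly when some pair $(U,W)$ has $u1\preceq U$ and $w1\preceq W$.

The step from $(U_{1..t-j},W_{1..j})$ to $(U_{1..t-j-1},W_{1..j+1})$ is invertible. By induction, $U\mapsto(U_{1..t-j},W_{1..j})$ is a bijection on $t$-bit strings for each $j$. Hence exactly one pair has $u1\preceq U$ and $w\preceq W$, and the next bit of its $W$ is $1\oplus\sigma(u,w)$. The query occurs if and only if $\sigma(u,w)=0$, so the set is shattered.

Finally, maximality of $t$ gives $L<2^{t+1}(\ell+4t+6)\le22\cdot2^t\max\{\ell,t\}$. If $t\ge\ell$, then $t2^{t-1}>L/44$. Otherwise $2^t>R/22$, so $\log R<t+5\le6t$ and $t2^{t-1}>(R\log R)/264$. ∎

### A.6 Lemma 6

We use the following consequence of the Ramsey bound of Erdős and Rado (1952). There is a constant $C$ such that, if $\log^*N\ge C(u+\log^*(rs))$, then every $r$-coloring of the $u$-element subsets of $[N]$ is constant on the $u$-element subsets of some $s$-element set.

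*Proof.* For a vector $x$, let $c(x)=|x_1|$ if $x_1\ne0$, and $c(x)=1$ otherwise. For $x,y\in\mathbb R^j$, let $E(x,y)\in\mathbb R^{j-1}$ be the vector $c(x)y-c(y)x$ with its first coordinate deleted. If $x_1$ and $y_1$ have the same sign in $\{-,0,+\}$, then the deleted coordinate is zero.

Given an increasing sequence $z$, define

$$F^0_t=F(p_t),\qquad F^{j+1}_t=E(F^j_t,F^j_{t+1})\in\mathbb R^{K-j-1}.$$

The vector $F^j_t$ is a function of $z_t,\dots,z_{t+2a-2+j}$, and that function does not depend on $t$.

Put $u=2a+K-2$. Color each set $\{z_1<\dots<z_u\}$ by the signs of the first coordinates of $F^0_1,\dots,F^{K-1}_1$. This uses at most $3^K$ colors. For a large enough $C_0$, there is a monochromatic set $z_1<\dots<z_{u+2n}$. Use its first $2a+2n-1$ elements. For each $j<K$, the first coordinates of the vectors $F^j_t$, $1\le t\le2n+1-j$, then all have the same sign.

Fix $G\in\mathbb R^K$. Let $G^j$ be $G$ without its first $j$ coordinates, and put $s^j_t=\langle F^j_t,G^j\rangle$ for $1\le t\le 2n+1-j$. For a fixed $j<K$, write $c_t=c(F^j_t)>0$. The deleted coordinates vanish, so

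$$s^{j+1}_t=c_tc_{t+1}\left(\frac{s^j_{t+1}}{c_{t+1}}-\frac{s^j_t}{c_t}\right).$$

Suppose $s^j$ alternates at indices $t_1<\dots<t_r$. In each interval $[t_i,t_{i+1})$, some difference on the right has the sign of $s^j_{t_{i+1}}$. Therefore $\operatorname{alt}(s^{j+1})\ge\operatorname{alt}(s^j)-1$. The sequence $s^K$ consists of inner products in dimension zero, so $\operatorname{alt}(s^K)=0$. It follows that $\operatorname{alt}(s^0)\le K$. ∎

### A.7 Theorem 1 and Corollary 1

*Proof.* **Upper bound.** By (1), $k_1\le2L$. If $\ell<C_1h$, then $L<C_1hR$ and we are done. Otherwise apply Lemma 3, treating each tag as a single new token. Writing $\alpha=\alpha(q)$, map the query to

$$x=\gamma(q)\,q_{\alpha-1}q_{\alpha-2}\cdots q_1,\qquad y=q_\alpha q_{\alpha+1}\cdots q_{|q|}.$$

Map each $(i,\gamma)\in A(d)$ to a pair $(X,Y)$ in the same way. If $x\preceq X$ and $y\preceq Y$ for some pair, then $q\sqsubseteq d$. Lemma 3 gives the converse. Lemma 4, with $r=O(hR)$ and $s=O(R)$, and Lemma 1 now give $k_1=O(hR\log R)$.

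**Lower bound from shattering.** Take $M$ shattered queries. The $M$ affine conditions $\langle f(q),g\rangle>\theta(q)$ on $g\in\mathbb R^k$ must realize all $2^M$ patterns. An arrangement of $M$ hyperplanes has at most $\sum_{i\le k}\binom Mi$ open cells, so $k\ge M$. Lemma 5 gives $k_1=\Omega(\min\{L,R\log R\})$.

**Lower bound from alternation.** Let $\lambda=\lfloor L/2\rfloor\ge\ell$ and $n=\lfloor\delta\min\{L,h\}\rfloor$, for a small absolute constant $\delta>0$. Since $k_1\ge1$, we may assume $n\ge2$. We show that $k_1\ge2n$.

Let $B=\lfloor\lambda/n\rfloor$, which is at least $2$ for small $\delta$. Identify $[N]$ with the set of codewords

$$x^j0^{B-j},\qquad x\in\mathcal V\setminus\{0\},\quad 1\le j<B.$$

Then $N=(v-1)(B-1)=\Omega(vL/h)$, so $\log^*N\ge h-O(1)$. Since $h\ge n/\delta$, we have $\log^*N\ge3C_0n$ for small $\delta$.

For $p\in[N]^{2n}$, let $Q(p)$ be the first $\lambda$ tokens of the concatenation of its codewords. This is defined because $2nB\ge\lambda$. Suppose an exact dual encoder has dimension $k<2n$. Apply Lemma 6 with $a=2n$, $K=k+1$ and

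$$F(p)=\big(f(Q(p)),\,-\theta(Q(p))\big).$$

Let $d$ be the concatenation of the codewords $z_2,z_4,\dots,z_{6n-2}$, truncated or padded with zeros to length exactly $L$.

For $1\le i\le n$, the query $Q(p_{2i})$ occurs in $d$ at offset $(i-1)B$, since $(i-1)B+\lambda\le2\lambda\le L$.

Now let $t$ be odd. The query $Q(p_t)$ begins with two complete codewords. In $d$, a nonzero token preceded by a zero always starts a codeword. So an occurrence of $Q(p_t)$ would make its second codeword $z_{t+2}$ equal to one of even index. This is impossible, because the $z_i$ are distinct.

With $G=(g(d),1)$, the $2n+1$ numbers $\langle F(p_t),G\rangle$ therefore alternate in sign. This contradicts $K\le2n$. Hence $k_1=\Omega(\min\{L,h\})$, and averaging the two lower bounds proves Theorem 1.

**The corollary.** The last argument uses only queries of length exactly $\lfloor L/2\rfloor$ and passages of length exactly $L$. A real matrix of rank $k$ with the correct signs factors into an encoder of dimension $k$ for these inputs, with threshold zero. So the sign-rank is $\Omega(\log^*L)$. Appending the threshold as a coordinate shows that it is at most $k_1(2,L,\lfloor L/2\rfloor)+1=O(\log^*L)$. ∎

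### A.8 Theorem 2

*Proof.* Let $n=L-\ell+1$. Divide the suffixes of $d$ that start at positions at most $n$ into $m$ groups, each of size at most $\lceil n/m\rceil$. Apply Lemmas 1 and 2 with a group as the second input. All groups share the same query map and threshold. The maximum score therefore exceeds the threshold exactly when $q\sqsubseteq d$, which proves the upper bound.

Now let $\log^*v\ge C_0(L+1)$, and suppose an exact encoder has dimension $k<2\lceil n/m\rceil$. Apply Lemma 6 with $N=v$, $a=\ell$, $K=k+1\le2n$ and $F(q)=(f(q),-\theta(q))$. The passage $d=z_2z_4\cdots z_{2L}$ contains the $n$ even windows and none of the odd ones.

Put $G_j=(g_j(d),1)$. Every $G_j$ has negative inner product with $F(p_t)$ for all odd $t$. Some $G_j$ has positive inner product for at least $\lceil n/m\rceil$ even values of $t$. Its sequence has $\operatorname{alt}\ge2\lceil n/m\rceil+1>K$, a contradiction. ∎

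### A.9 Corollary 2

*Proof.* Here $R\log R\le L$. Lemma 5 gives $M=\Omega(R\log R)$ shattered queries, so $k_1=\Omega(R\log R)$.

Consider an exact $m$-vector encoder of dimension $k\ge1$. If $m\ge R$ or $k\ge M$, then $mk=\Omega(R)$. Otherwise, count patterns as in Blumer et al. (1989). Each passage vector exceeds the threshold on one of at most $\sum_{i\le k}\binom Mi\le(eM/k)^k$ subsets of the queries. Thus $2^M\le(eM/k)^{mk}$. With $x=M/(mk)$, this reads $2^x\le emx$. Hence $x=O(\log 2m)=O(\log R)$ and $mk=\Omega(R)$.

For the upper bound, if $\ell<C_1h$ then (1) suffices. Otherwise use one vector for each of the $O(hR)$ pairs $(X,Y)$ in §A.7, padding with pairs that never match. Four comparisons decide whether $x\preceq X$ and $y\preceq Y$, so Lemma 1 gives dimension four. ∎

### A.10 Theorem 3

*Proof of part 1.* Extend $d$ to the right by infinitely many copies of a new token $\#$. For a string $c$, let $\pi(c)$ be a most frequent next token among the occurrences of $c$ that start in $\{1,\dots,|d|\}$. If there are none, put $\pi(c)=\#$.

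**Prediction errors.** Let $E_n$ count the positions $1\le i\le|d|$ with $d_{i+n}\ne\pi(d_i\cdots d_{i+n-1})$. We claim that

$$nE_n\le L\log L.\tag{2}$$

Fix $i$, and consider the number of starting positions that share its first $j$ tokens. An error at $i$ with context length $j$ at least halves this number when $j$ increases by one. The number stays between $1$ and $L$, so $\sum_jE_j\le L\log L$.

Also, $E_n\le E_j$ for $1\le j\le n$. Indeed, $\pi$ minimizes the number of errors among all predictors that see $n$ tokens. One such predictor applies $\pi$ to the last $j$ of them. It makes at most $E_j$ errors, since any context starting beyond $|d|$ is $\#^j$ and is predicted correctly. This proves (2).

**Features.** For a string $c$ of length $n$, let $\pi^t(c)$ be the block of $t$ tokens generated by repeatedly applying $\pi$ to the last $n$ tokens. For a nonempty string $x$, let $n(x)$ be the largest power of two not exceeding $|x|$, and let $c(x)$ consist of the last $n(x)$ tokens of $x$.

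Call $(x,t)$ **admissible** if $t$ is a power of two and $x$ is a string over $\mathcal V$ whose length is a positive multiple of $2t$ and at most $L$. For admissible $(x,t)$, $c=c(x)$ and $y\in\mathcal V^t$, define

$$\begin{aligned}
P(c,y)&=\mathbf 1[\,c\sqsubseteq d\text{ and }y=\pi^t(c)\,],\\
B(x,t)&=\mathbf 1[\,\text{some occurrence of }x\text{ is not followed by }\pi^t(c)\,],\\
H(x,y)&=B(x,t)\,\mathbf 1[\,xy\sqsubseteq d\,]\,\big(2-P(c,y)\big).
\end{aligned}$$

The vector $g(d)$ lists the values $P$, $-B$ and $H$ in separate groups of coordinates, indexed by their arguments. A fourth group lists $\mathbf 1[x\sqsubseteq d]$ for all strings $x$ whose length is a power of two and at most $L$.

For a query, write $|q|=n+t_1+\dots+t_s$ as a sum of strictly decreasing powers of two. Split $q=x_0y_1\cdots y_s$ accordingly, and put $x_i=x_{i-1}y_i$. Each $(x_{i-1},t_i)$ is admissible. Let $f(q)$ select the $3s+1$ distinct coordinates that give

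$$\langle f(q),g(d)\rangle=\mathbf 1[x_0\sqsubseteq d]+\sum_{i=1}^s\Big(P(c(x_{i-1}),y_i)-B(x_{i-1},t_i)+H(x_{i-1},y_i)\Big).$$

**Correctness.** Consider the $i$th summand. If $B=0$, it equals $P$. If $B=1$, it equals $1$ when $x_i\sqsubseteq d$, and $P-1\le0$ otherwise. So it never exceeds $1$.

If $x_{i-1}\sqsubseteq d$ and $B=0$, every occurrence of $x_{i-1}$ follows the prediction, so $P=\mathbf 1[x_i\sqsubseteq d]$. Thus, whenever $x_{i-1}\sqsubseteq d$, the summand is $1$ if $x_i\sqsubseteq d$ and is at most $0$ otherwise.

If $q\sqsubseteq d$, the score is therefore $s+1$. If not, the term for the first $x_i$ that fails to occur is at most $0$, and the score is at most $s$.

**Sparsity.** Fix powers of two $n\ge2t$. At most $L$ values $P(c,y)$ with $|c|=n$ and $|y|=t$ are nonzero.

Call a position $e$, with $n\le e\le|d|$, **bad** if $d_{e+1}\cdots d_{e+t}\ne\pi^t(d_{e-n+1}\cdots d_e)$. The first mismatch is one of the errors counted by $E_n$. Each error arises in this way from at most $t$ positions, so at most $tE_n$ positions are bad.

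If $B(x,t)=1$ and $n(x)=n$, then some occurrence of $x$ ends at a bad position. Its length is one of the $n/(2t)$ multiples of $2t$ in $[n,2n)$. So there are at most $nE_n/2$ such strings $x$.

If $H(x,y)\ne0$, there are two possibilities. Either $y$ is the predicted block for one of these strings $x$, or $xy$ occurs with $x$ ending at a bad position. Each accounts for at most $nE_n/2$ pairs.

By (2), each of the $O(\log^2L)$ choices of $(n,t)$ contributes $O(L\log L)$ nonzero entries. The fourth group contributes $O(L\log L)$ in total. Hence $\|g(d)\|^2=O(L\log^3L)$ and $\|f(q)\|^2=O(\log L)$. The score gap is at least $1$, which gives the stated margin. ∎

*Proof of part 2.* By Lemma 5, there are $M=\Omega(L)$ shattered queries $q_1,\dots,q_M$. Exactness forces $f(q_i)\ne0$, so put $u_i=f(q_i)/\|f(q_i)\|$. Let $\epsilon$ be the least normalized margin over triples with $q\sqsubseteq d_1$ and $q\not\sqsubseteq d_2$.

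For $\sigma\in\{\pm1\}^M$, choose a passage $d_\sigma$ that contains exactly those $q_i$ with $\sigma_i=1$. Let $w_\sigma$ be the unit vector in the direction of $g(d_\sigma)-g(d_{-\sigma})$, which is nonzero by exactness. Then $\sigma_i\langle u_i,w_\sigma\rangle\ge\epsilon$ for every $i$, so $\|\sum_i\sigma_iu_i\|\ge\epsilon M$. The average of $\|\sum_i\sigma_iu_i\|^2$ over $\sigma$ is $M$. Therefore $\epsilon\le M^{-1/2}=O(L^{-1/2})$. ∎
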